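# Variance Reduction for Non-convex Composition Optimization in Arbitrary Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the non-convex composition of an outer average of $n$ functions with an inner average of $m$ maps. Existing variance reduced methods rely on estimating the inner function in a Euclidean norm, and they reach the query complexity $m^{1/2}/\varepsilon$ of an ordinary finite sum. We determine what happens when the usual assumptions hold in an arbitrary norm, where the inner function may be impossible to estimate. Variance reduction still works, with no dependence on the dimension, but composition becomes polynomially harder than a finite sum. For $n\le m$ and $m\ge\varepsilon^{-2/3}$, the query complexity is
$$m+\min\{(m/\varepsilon)^{4/5},\ m^{2/3}/\varepsilon\}$$
up to a factor $O(\log m)$. The lower bound holds for all randomized algorithms. It uses a smooth objective that records which components an algorithm has used and makes them useless for further progress.

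## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^N} f(x)=F(G(x)),\qquad F=\frac1n\sum_{i=1}^nF_i,\qquad G=\frac1m\sum_{j=1}^mG_j, \tag{1}$$
with smooth $G_j:\mathbb R^N\to\mathbb R^M$ and $F_i:\mathbb R^M\to\mathbb R$. The goal is a point with $\|\nabla f(x)\|^2\le\varepsilon$. The query complexity (QC) counts evaluations of the components and their derivatives.

Liu, Liu and Tao [1] asked whether variance reduction can be applied to the inner function, and how much it saves when $m$ is large. For $n\le m$ they obtained $O(m^{4/5}/\varepsilon)$ queries, and $O(m^{2/3}/\varepsilon)$ with mini-batches. Recursive estimators later gave $O(m^{1/2}/\varepsilon)$ [5, 6]. This is the rate for an ordinary finite sum, which suggests that composition has no extra cost.

These analyses bound the error of an estimate $\hat G$ of $G(x)$, using the fact that averaging reduces Euclidean variance. However, problem (1) specifies no norm on $\mathbb R^M$, and the natural one is often not Euclidean. It is $\ell_1$ when $G(x)$ is a probability distribution, and $\ell_\infty$ when $G(x)$ is a value function. Passing to a Euclidean norm can inflate the constants by a power of $M$. In the original norm, averaging may achieve nothing: the average of $A$ samples from the basis vectors $e_1,\dots,e_m$ is at $\ell_1$ distance at least $2(1-A/m)$ from their mean.

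This leaves two questions.

- Can variance reduction help when the inner function cannot be estimated?
- Is composition as easy as a finite sum in general, or only in Euclidean geometry?

| Result | Norm on $\mathbb R^M$ | QC |
|---|---|---|
| Full gradient descent | any | $m/\varepsilon$ |
| SCVR [1] | Euclidean | $m^{4/5}/\varepsilon$ |
| Mini-batch methods [1, 4] | Euclidean | $m^{2/3}/\varepsilon$ |
| Recursive methods [5, 6] | Euclidean | $m^{1/2}/\varepsilon$ |
| Method I (Theorem 2) | any | $m^{2/3}/\varepsilon$ |
| Method II (Theorem 3) | any | $m^{1/2}/\varepsilon+(m/\varepsilon)^{4/5}$ |
| Lower bound (Theorem 4) | worst case | $\min\{(m/\varepsilon)^{4/5},m^{2/3}/\varepsilon\}/\log m$ |

*Table 1. Query complexities for $n\le m$, omitting an additive $m$. The last row assumes $m\ge\varepsilon^{-2/3}$.*

### 1.1 Results

Let $\mathrm{QC}(m,n,\varepsilon)$ be the worst-case query complexity over all dimensions and norms, with the problem constants equal to one. Section 2 gives the precise definition.

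**Theorem 1.** *Let $n\le m$, and let $\varepsilon$ be below an absolute constant. If $m\le\varepsilon^{-2/3}$, then $\mathrm{QC}=O(m^{1/2}/\varepsilon)$. For larger $m$, up to a factor $O(\log m)$,*
$$\mathrm{QC}\asymp\begin{cases}(m/\varepsilon)^{4/5},&\varepsilon^{-2/3}\le m\le\varepsilon^{-3/2},\\ m^{2/3}/\varepsilon,&\varepsilon^{-3/2}\le m\le\varepsilon^{-3},\\ m,&\varepsilon^{-3}\le m.\end{cases}$$

Thus the finite-sum rate is available in every norm at high accuracy. When the inner sum is large, the exponent $2/3$ obtained in [1] is optimal, and the later improvement to $1/2$ cannot be extended to general norms by any method.

The separation persists for bounds that are independent of $m$.

**Corollary 1.** *Suppose in addition that the inner components have variance at most one in the given norm. The worst-case query complexity over all $m$ and $n$ is $O(\varepsilon^{-2})$ and $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$.*

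The Euclidean bound here is $O(\varepsilon^{-3/2})$ [5]. In general norms, plain mini-batching is optimal up to a logarithm, even though every component is smooth and may be queried repeatedly.

### 1.2 Our Technique

For the upper bounds, we do not require $\hat G$ to be close to $G(x)$. Smoothness of the scalar function $F_i$ forces an average of $A$ independent errors to change its expected value by only $O(1/A)$, in any norm. This gives an accurate gradient from an inaccurate inner estimate. The argument needs errors that are drawn after the current point is chosen. We therefore use a snapshot estimator for the inner function, and a recursive estimator only for the final gradient.

The same fact makes a lower bound difficult. One batch is accurate at any point chosen independently of it, so a hard instance must force the algorithm's position to depend on its batch. Our instance has three ingredients.

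- The outer function discloses the next descent direction only when it is given a combination of $q$ unused inner components. It adds to that direction a tiny perturbation identifying the components used so far.
- A chain of $O(\log m)$ blocks magnifies these perturbations until they are orthogonal. A smooth function can then read them and exclude those components from the next step.
- The algorithm cannot remove the perturbation, although it sees exact gradients. The reading is done through distances to polyhedra with equiangular normals. An unseen normal behaves like a shrunken average of the seen ones, so its constraint never becomes active.

### 1.3 Related work

Stochastic compositional gradient methods were developed in [2]. The snapshot estimator of the inner function comes from [3] and was analyzed for non-convex problems in [1, 4]. The methods of [5, 6] apply the SARAH/SPIDER recursion [8, 9] to the inner function as well as to the derivatives. Recent work on coupled compositions [19] also rests on Euclidean tracking errors.

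The first-order correction in our method II is that of Zhang and Xiao [7]. They used it for non-smooth convex outer functions in Euclidean space, where it also produces an exponent $4/5$. Lemma 1 combines Lindeberg's telescoping argument, Landau's interpolation inequality and the Efron–Stein inequality. Similar weak error estimates for smooth functionals of empirical measures appear in [17].

For ordinary finite sums, the rate $m^{1/2}/\varepsilon$ is optimal under mean-squared smoothness [9, 10]. Our lower bound uses randomly hidden directions as in [11, 12], and a gate that selects the current stage as in [13]. The idea of identifying and then disabling an algorithm's samples comes from adaptive data analysis [14, 15]. A related mechanism makes gradient descent overfit in [16]. Those results use an adversary who chooses the questions, or concern a specified algorithm. Here the objective is fixed in advance, and an arbitrary algorithm chooses all queries.

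## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $[m]=\{1,\dots,m\}$. The space $\mathbb R^M$ carries an arbitrary norm $\|\cdot\|_W$ with dual norm $\|\cdot\|_*$. All constants in the assumptions are positive.

**Assumption 1.** For all $j,x,y,u$,
$$\|\partial G_j(x)u\|_W\le B_G\|u\|,\qquad \|(\partial G_j(x)-\partial G_j(y))u\|_W\le L_G\|x-y\|\|u\|.$$

**Assumption 2.** For all $i,w,w'$,
$$\|\nabla F_i(w)\|_*\le B_F,\qquad \|\nabla F_i(w)-\nabla F_i(w')\|_*\le L_F\|w-w'\|_W.$$

**Assumption 3.** The starting point is $x_0=0$, and $f(0)-\inf f\le\Delta$.

Put $L=B_G^2L_F+B_FL_G$. Each map
$$\psi_{ij}(x)=\partial G_j(x)^{\mathsf T}\nabla F_i(G(x))$$
is $L$-Lipschitz, and their average is $\nabla f$.

An *inner query* returns $G_j(x)$ and $\partial G_j(x)$. An *outer query* returns $F_i(w)$ and $\nabla F_i(w)$. The algorithm chooses the index and the point adaptively, and its other computations are unrestricted.

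**Definition 1.** An algorithm *solves* an instance if its output satisfies $\|\nabla f(x)\|^2\le\varepsilon$ with probability at least $2/3$. The number $\mathrm{QC}(m,n,\varepsilon)$ is the least $Q$ such that, for every $N$, $M$ and $\|\cdot\|_W$, some randomized algorithm with at most $Q$ queries solves all instances with $B_G=L_G=B_F=L_F=\Delta=1$.

The extra condition in Corollary 1 is $\frac1m\sum_j\|G_j(x)-G(x)\|_W^2\le1$ for all $x$.

## 3 Variance reduction method I for arbitrary norms

Method I uses the inner estimator of [1, 3],
$$\hat G_k=G(\tilde x)+\frac1A\sum_{j\in\mathcal A_k}\big(G_j(x_k)-G_j(\tilde x)\big). \tag{2}$$
Write $\phi^k_{ij}=\partial G_j(x_k)^{\mathsf T}\nabla F_i(\hat G_k)$, and set
$$b=\lceil\sqrt{m+n}\,\rceil,\qquad \eta=\frac{\sqrt\varepsilon}{90L},\qquad T=\Big\lceil\frac{\Delta}{L\eta^2}\Big\rceil .$$

**Algorithm 1.** Given $K$ and $A$, repeat for $k=0,\dots,T-1$:

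1. If $K$ divides $k$, set $\tilde x=x_k$ and query every $G_j$ at $\tilde x$.
2. Draw a multiset $\mathcal A_k$ of $A$ independent uniform indices and form $\hat G_k$.
3. If $b$ divides $k$, compute $v_k=\partial G(x_k)^{\mathsf T}\nabla F(\hat G_k)$. Otherwise draw a multiset $\mathcal B_k$ of $b$ independent uniform pairs and set
$$v_k=v_{k-1}+\frac1b\sum_{(i,j)\in\mathcal B_k}(\phi^k_{ij}-\phi^{k-1}_{ij}).$$
4. Set $x_{k+1}=x_k-\eta v_k/\|v_k\|$, or $x_{k+1}=x_k$ if $v_k=0$.

Output a uniformly random point among $x_0,\dots,x_{T-1}$.

The proofs of all statements are collected in Sections 6 and 7.

### 3.1 Bounds for the estimators

**Lemma 1.** *Let $\bar\xi$ be the average of $A$ independent copies of a centered, finitely supported vector $\xi$ with $\mathbb E\|\xi\|_W^2\le s^2$. Let $J$ be a fixed matrix with $\|Ju\|_W\le B_G\|u\|$ for all $u$. For every $i$ and $w$,*
$$\mathbb E\big\|J^{\mathsf T}\big(\nabla F_i(w+\bar\xi)-\nabla F_i(w)\big)\big\|^2\le\frac{4B_G^2L_F^2s^2}{A}.$$

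This holds even when $\|\bar\xi\|_W$ is always of order $s$.

**Lemma 2.** *Suppose that, conditionally on the past, each $\hat G_k-G(x_k)$ is an average of $A$ independent, identically distributed, centered vectors of $W$-norm at most $2B_G\eta\sqrt A$. Then $\mathbb E\|v_k-\nabla f(x_k)\|\le13L\eta$ for every $k$.*

### 3.2 Convergence and query complexity

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 with estimator (2), $K=\lceil m^{1/3}\rceil$ and $A=K^2$ solves (1) with*
$$O\Big(m+n+\big(m^{2/3}+\sqrt n\big)\frac{L\Delta}{\varepsilon}\Big)$$
*queries.*

**Remark 1.** The algorithm never evaluates $\|\cdot\|_W$. One may therefore apply the theorem with whichever norm makes $L$ smallest.

## 4 Variance reduction method II for arbitrary norms

Method II subtracts the linear part of each inner component, as in [7]:
$$\hat G_k=G(\tilde x)+\partial G(\tilde x)(x_k-\tilde x)+\frac1A\sum_{j\in\mathcal A_k}\big(G_j(x_k)-G_j(\tilde x)-\partial G_j(\tilde x)(x_k-\tilde x)\big). \tag{3}$$

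**Theorem 3.** *Under Assumptions 1–3, let $\tau=L_G\eta/B_G\le1$. Algorithm 1 with estimator (3), $K=\lceil(m/\tau^2)^{1/5}\rceil$ and $A=\lceil\tau^2K^4\rceil$ solves (1) with*
$$O\Big(m+n+\big(\sqrt{m+n}+m^{4/5}\tau^{2/5}\big)\frac{L\Delta}{\varepsilon}\Big)$$
*queries.*

For unit constants, $\tau=\Theta(\sqrt\varepsilon)$ and the last term is $O((m/\varepsilon)^{4/5})$.

## 5 Lower bound for the non-convex composition problem

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $\varepsilon\le c$, $m\ge\varepsilon^{-2/3}$ and every $n\ge1$,*
$$\mathrm{QC}(m,n,\varepsilon)\ge c\Big(m+\frac{\min\{(m/\varepsilon)^{4/5},\,m^{2/3}/\varepsilon\}}{\log m}\Big).$$

All outer components in the construction equal one function $F$. The symbols $K$, $T$ and $k$ are defined afresh for the lower bound.

### 5.1 Two building blocks

Fix a nondecreasing $C^\infty$ function $\sigma$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $h(s)$ equal $0$ for $s\le0$, $s^2/2$ on $[0,1]$, and $s-1/2$ for $s\ge1$.

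A map between normed spaces, defined on a convex set, is *$C$-regular* if its norm, the norm of its derivative and the Lipschitz constant of its derivative are at most $C$. Products, bilinear pairings of norm one and compositions of boundedly many such maps are regular with a constant polynomial in $C$.

For a family of vectors $(\xi_a)$ and weights $p\ge0$, write $\Xi p=\sum_ap_a\xi_a$ and $|p|=\sum_ap_a$. A *fan of width $\delta$* is a family $\xi_a=\theta+\delta v_a$, where $\theta$ and the $v_a$ are orthonormal. For a fan,
$$\|\Xi p\|^2=|p|^2+\delta^2\|p\|^2. \tag{4}$$

The first building block tests whether a vector combines many components outside a given set. Let $1\le q\le m/16$ be an integer, let $D\subset[m]$ have $|D|\le m/2$, and let $(\zeta_j)_{j\notin D}$ be a fan of width $2\sqrt q$ with average $\bar\zeta$. For $\lambda\in\{1,2\}$ and $j\notin D$, define
$$\mathcal P_\lambda=\{y:\langle\zeta_i,y\rangle\le\lambda\ \ \forall i\notin D\},\qquad \mathcal P^j=\{y\in\mathcal P_1:\langle\zeta_j,y\rangle\le1-1/m\},$$
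$$a(w)=\big(1-\sigma(\|w\|-4)\big)\,\sigma\big(4h(\operatorname{dist}(w,\mathcal P_1))-4h(\operatorname{dist}(w,\mathcal P_2))-2\big),$$
$$a_j(w)=a(w)\,\sigma\big(m^3[\operatorname{dist}(w,\mathcal P^j)^2-\operatorname{dist}(w,\mathcal P_1)^2]\big).$$
For $j\in D$ put $a_j=a$.

**Lemma 3.** *The function $a$ is $O(1)$-regular, each $a_j$ is $m^{O(1)}$-regular, and $0\le a_j\le a\le1$. Moreover $a(3\bar\zeta)=1$, and $\sum_{j=1}^ma_j(w)\ge(|D|+q)\,a(w)$ for all $w$.*

The second building block turns scores into a short list of subsets.

**Lemma 4.** *For $1\le r\le m$ there is an $m^{O(1)}$-regular map $\rho\mapsto(\pi_I(\rho))_I$ from $\mathbb R^m$ into $\ell_1$, indexed by the $r$-element subsets of $[m]$, with these properties:*

1. *All $\pi_I(\rho)$ are nonnegative, and at most $m+1$ are positive.*
2. *If $\pi_I(\rho)>0$, then $\rho_j>0$ for every $j\in I$.*
3. *If at least $r$ coordinates of $\rho$ are at least $1/(4m)$, then $\sum_I\pi_I(\rho)=1$.*

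### 5.2 The hard instance

Fix integers $S\ge1$ and $1\le q\le m/16$. Put $K=\lfloor m/(2q)\rfloor\ge8$, and assume $q\le K^2$. There are $T=SK$ stages, grouped into $S$ epochs. Whenever a stage $t$ is under discussion, $s\in[S]$ and $k\in[K]$ are defined by $t=(s-1)K+k$.

A *label* of stage $t$ is a subset $I\subset[m]$ of size $kq$. It represents the components used so far in the epoch.

**Hidden vectors.** Let $\delta_\ell=2^{\ell/2}m^{-c_0}$, where the absolute constant $c_0$ is fixed in Lemma 5. Let $H$ be the least integer with $\delta_{H-1}^2\ge m^5$, so $H=O(\log m)$. Take the following families in $\mathbb R^d$, and rotate each by an independent Haar orthogonal matrix:

- for each epoch $s$, one unit vector $u_s$;
- for each $t$ and $0\le\ell<H$, a fan $(\xi_{t,\ell,I})_I$ of width $\delta_\ell$, indexed by the labels of stage $t$;
- for each $t$, orthogonal vectors $(\xi_{t,H,I})_I$ of length $\delta_{H-1}$;
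- for each $t$ and each $D\subset[m]$ of size $(k-1)q$, a fan $(\zeta_{t,D,j})_{j\notin D}$ of width $2\sqrt q$.

The last family defines functions $a^{t,D}$ and $a^{t,D}_j$ as in Lemma 3. Put $\zeta_{t,D,j}=0$ for $j\in D$.

**Spaces.** The variable $x$ has blocks $x_s\in\mathbb R^d$ for $s\in[S]$, and blocks $x_{t,\ell}\in\mathbb R^d$ for $t\in[T]$, $0\le\ell\le H$. A block $B$ has scale $r_B=K$ in the first case and $r_B=1$ in the second.

An element of $\mathbb R^M$ is a pair $(z,w)$. Here $z$ has the shape of $x$, and $w$ has one block $w_{t,D}\in\mathbb R^d$ for each pair $(t,D)$ above. The norm is
$$\|(z,w)\|_W=\|z\|+\max_{t,D}\|w_{t,D}\|.$$

Let $\Pi$ act on each block of $x$ or $z$ by a smooth radial map that is the identity up to radius $20r_B$ and has values of norm at most $30r_B$. We obtain it by scaling one concave nondecreasing radial profile that is eventually constant. Then $\Pi$ is $1$-Lipschitz, and its derivative is $O(1/r_B)$-Lipschitz on block $B$.

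**Inner functions.** Define $G_j(x)=(x,w^j(x))$ by
$$w^j_{t,D}(x)=\frac{3m}{m-|D|}\,\sigma\Big(\frac{\langle u_s,(\Pi x)_s\rangle}{K}-1\Big)\,\zeta_{t,D,j}.$$
Write $G(x)=(x,w(x))$. By Lemma 3,
$$\langle u_s,(\Pi x)_s\rangle\ge2K\quad\Longrightarrow\quad a^{t,D}(w_{t,D}(x))=1\ \text{ for all $t$ in epoch $s$ and all $D$}. \tag{5}$$

**Outer function.** Put $\beta=1/100$ and define the distances
$$d_{t,\ell}(z)=\operatorname{dist}\big(z_{t,\ell},\{y:\langle\xi_{t,\ell,I},y\rangle\le1\ \forall I\}\big),$$
$$e_{t,\ell}(z)=\operatorname{dist}\big((z_{t,\ell},z_{t,\ell+1}),\{(y,y'):\langle\xi_{t,\ell,I},y\rangle+\beta\langle\xi_{t,\ell+1,I},y'\rangle\le1\ \forall I\}\big).$$
With $\Gamma(y)=h(y-1)-h(-y-1)$, let
$$U(z)=\sum_s\Gamma(\langle u_s,z_s\rangle)+\sum_t\sum_{\ell=0}^Hh(d_{t,\ell})+\sum_t\sum_{\ell=0}^{H-1}h(e_{t,\ell}).$$
The terms $h(e_{t,\ell})$ carry a label from level $0$ to level $H$.

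To pass from one stage to the next, put $\omega_{t,\emptyset}=1$ if $k=1$. If $k>1$, the sets $D$ are the labels of stage $t-1$, and we put
$$\omega_{t,D}(z)=\delta_{H-1}^{-2}\big(\langle\xi_{t-1,H,D},z_{t-1,H}\rangle-1\big)_+^2 .$$
By orthogonality, $\sum_D\omega_{t,D}=d_{t-1,H}^2$ in this case. Using Lemma 4 with $r=kq$, define
$$\alpha_t=\sum_D\omega_{t,D}(z)\,a^{t,D}(w_{t,D}),\qquad \rho_{t,j}=\sum_D\omega_{t,D}(z)\,a_j^{t,D}(w_{t,D}),$$
$$\Lambda_t(z,w)=\sigma(2\alpha_t-1)\sum_I\pi_I(\rho_t)\langle\xi_{t,0,I},z_{t,0}\rangle .$$

The current stage is selected by the gate
$$g_t(z)=\sigma\big(h(d_{t-1,H})-2\big)\Big[1-\sigma\Big(\sum_{t'\ge t}\sigma\big(h(d_{t',H})-1\big)^2\Big)\Big],$$
whose first factor is replaced by $1$ for $t=1$. If $g_t\ne0$, then $h(d_{t',H})<2$ for all $t'\ge t$, and all later gates vanish. Hence at most one gate is nonzero at any point.

Finally, for a small constant $\gamma$, set
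$$E(z,w)=\sum_tg_t(z)\big[\arctan\langle u_s,z_s\rangle+\Lambda_t(z,w)\big],$$
$$F(z,w)=5\sum_Bh(\|z_B\|-10r_B)-U(\Pi z)-\gamma E(\Pi z,w). \tag{6}$$

**Lemma 5.** *Whenever $\alpha_t\ge1/2$, we have $\sum_I\pi_I(\rho_t)=1$. There are absolute constants $c_0$, $C\ge1$ and $0<\gamma\le1/40$ such that the instance satisfies Assumptions 1–3 with*
$$B_G=L_F=C,\qquad L_G=C\sqrt q/K^2,\qquad B_F=C\sqrt{TH},\qquad \Delta=CTH.$$
*Moreover, $\|G_j(x)-G(x)\|_W\le C\sqrt q$, and the gradient of $x\mapsto\gamma E(\Pi x,w(x))$ has norm at most $1/4$.*

### 5.3 Query complexity analysis

We run the algorithm against a simulated oracle that keeps a list of *revealed* vectors. Revealing a label $I$ of stage $t$ reveals $\xi_{t,\ell,I}$ for all $\ell$. Epoch $s$ is *open* once $u_s$ is revealed. Let $R_s$ be the set of indices of the inner queries made since it opened. The rules are as follows.

1. Epoch $1$ is open initially. Epoch $s+1$ opens when a label of stage $sK$ is first revealed.
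2. A query to $G_j$ reveals all $\zeta_{t,D,j}$ in open epochs. In the other epochs, the blocks $w^j_{t,D}$ and their derivatives are reported as zero.
3. A query to $F$ is evaluated with all unrevealed constraints deleted from the polyhedra. The following are set to zero, together with their gradients: the $\Gamma$ terms of unopened epochs, the weights $\omega_{t,D}$ with $k>1$ and $D$ unrevealed, and the functions $a_j^{t,D}$ with $j\notin D\cup R_s$. If $g_t\ne0$, the labels with $\pi_I(\rho_t)>0$ are then revealed and used to evaluate $\Lambda_t$.

Every answer is a function of revealed vectors. The choice of what to reveal depends only on the query and on previously revealed vectors.

Each block of $x$, $z$ or $w$ has one associated family. Let $P$ denote projection onto the span of that family's revealed members, and put $\nu=\delta_0^2/(8m^5)$. A query or output is *typical* if
$$|\langle\xi-P\xi,y\rangle|\le\nu$$
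for every unrevealed member $\xi$ of the family associated with $y$. Here $y$ ranges over the blocks of $\Pi x$ or $\Pi z$ and, for an outer query, the blocks $w_{t,D}$ of norm at most $5$.

In the next two lemmas, assume that at most $m^5$ labels have been revealed.

**Lemma 6.** *At a typical query, the simulated answer is the true answer. At a typical query or output, deleting unrevealed constraints does not change the projections that define $d_{t,\ell}$ and $e_{t,\ell}$.*

**Lemma 7.** *If the output $x$ is typical and no label of stage $T$ has been revealed, then $\|\nabla f(x)\|>\gamma/10$.*

**Lemma 8.** *Let $d$ be sufficiently large in terms of $m$, $q$ and $S$. Any algorithm with fewer than $SKq$ inner queries and at most $m^3$ outer queries outputs a point with $\|\nabla f(x)\|>\gamma/10$ with probability at least $9/10$ over the instance and its own randomness.*

## 6 Bound analysis

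### 6.1 The bounds for the estimated gradient

**Proof of Lemma 1.** Define $V(w)=\mathbb EF_i(w+\bar\xi)-F_i(w)$. Add the $A$ summands of $\bar\xi$ one at a time. Each first-order term has mean zero by independence, and each remainder has expected absolute value at most $L_Fs^2/(2A^2)$. Hence $|V|\le L_Fs^2/(2A)$ everywhere.

The gradient of $V$ is $2L_F$-Lipschitz. For $\|u\|_W=1$ and $t>0$,
$$2t|\langle\nabla V(w),u\rangle|\le|V(w+tu)-V(w-tu)|+2L_Ft^2\le L_Fs^2/A+2L_Ft^2 .$$
Taking $t=s/\sqrt{2A}$ gives $\|\nabla V(w)\|_*^2\le2L_F^2s^2/A$. Thus $Z=J^{\mathsf T}\nabla F_i(w+\bar\xi)$ has squared bias at most $2B_G^2L_F^2s^2/A$.

Replacing one copy $\xi$ by an independent copy $\xi'$ changes $Z$ by at most $B_GL_F\|\xi-\xi'\|_W/A$, and $\mathbb E\|\xi-\xi'\|_W^2\le4s^2$. By Fact A1, the variance of $Z$ is at most $2B_G^2L_F^2s^2/A$. Add the two bounds. ∎

**Proof of Lemma 2.** Apply Lemma 1 conditionally on the past, with $J=\partial G_j(x_k)$. For every $i,j$,
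$$\mathbb E\|\phi^k_{ij}-\psi_{ij}(x_k)\|^2\le(4L\eta)^2. \tag{7}$$
Since $\psi_{ij}$ is $L$-Lipschitz, it follows that $\mathbb E\|\phi^k_{ij}-\phi^{k-1}_{ij}\|^2\le(9L\eta)^2$.

Let $\bar\phi^k$ be the average over all pairs. The difference $v_k-\bar\phi^k$ vanishes when $b$ divides $k$. Between these times it is a sum of fewer than $b$ martingale differences, each with second moment at most $(9L\eta)^2/b$. Therefore $\mathbb E\|v_k-\bar\phi^k\|\le9L\eta$. By (7), $\mathbb E\|\bar\phi^k-\nabla f(x_k)\|\le4L\eta$. ∎

### 6.2 The bounds for the building blocks

**Proof of Lemma 3.** Regularity follows from Fact A2, because the polyhedra contain the origin and $a$ vanishes outside the ball of radius $5$.

We have $\langle\zeta_j,\bar\zeta\rangle=\|\bar\zeta\|^2=1+4q/(m-|D|)\in[1,3/2]$. The projection of $3\bar\zeta$ onto $\mathcal P_\lambda$ is therefore $\lambda\bar\zeta/\|\bar\zeta\|^2$. Both distances are at least $1$, and they differ by $1/\|\bar\zeta\|\ge3/4$. Since $\|3\bar\zeta\|<4$, we get $a(3\bar\zeta)=1$.

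Now suppose $a(w)>0$. Let $y$ be the projection of $w$ onto $\mathcal P_1$, and write $w-y=\sum_jp_j\zeta_j$ with $p\ge0$ supported on tight constraints. Since $h$ is $1$-Lipschitz, (4) and inequality (10) of Fact A2 give
$$\frac12<\operatorname{dist}(w,\mathcal P_1)-\operatorname{dist}(w,\mathcal P_2)\le\frac{|p|}{\|w-y\|}\le\frac{\sqrt{|\operatorname{supp}p|}}{2\sqrt q}.$$
So more than $q$ constraints are tight at $y$. For each such $j$, the inclusion $\mathcal P^j\subset\mathcal P_1$ yields
$$\operatorname{dist}(w,\mathcal P^j)^2-\operatorname{dist}(w,\mathcal P_1)^2\ge\operatorname{dist}(y,\mathcal P^j)^2\ge\frac{m^{-2}}{1+4q}\ge m^{-3}.$$
Hence $a_j(w)=a(w)$ for these indices, as well as for all $j\in D$. ∎

**Proof of Lemma 4.** Let $\iota=1/(8m(m+1))$ and $\tau_i=(2i-1)\iota$ for $i\in[m+1]$. For $J\subset[m]$ define
$$\chi_{i,J}(\rho)=\prod_{j\in J}\sigma\Big(\frac{\rho_j-\tau_i}{\iota}\Big)\prod_{j\notin J}\sigma\Big(\frac{\tau_i-\rho_j}{\iota}\Big),\qquad \chi_i=\sum_{|J|\ge r}\chi_{i,J}.$$
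For fixed $i$, only $J=\{j:\rho_j>\tau_i\}$ can have $\chi_{i,J}\ne0$. Put
$$\pi_I=\sum_i\Big[\prod_{i'<i}(1-\chi_{i'})\Big]\sum_J\chi_{i,J},$$
where the last sum runs over the sets $J$ whose $r$ smallest elements form $I$. Properties 1 and 2 follow.

The vector $(\chi_{i,J})_J$ is a tensor product of $m$ two-dimensional vectors of $\ell_1$ norm at most one. Its first two derivatives therefore have $\ell_1$ norm $m^{O(1)}$. By the product rule, so do those of $\pi$.

For property 3, one of the $m+1$ disjoint intervals $(\tau_i-\iota,\tau_i+\iota)\subset(0,1/(4m))$ contains no coordinate of $\rho$. For this $i$ we have $\chi_i=1$, and so $\sum_I\pi_I=1-\prod_i(1-\chi_i)=1$. ∎

### 6.3 The constants of the hard instance

**Proof of Lemma 5.** Lemma 3 gives $0\le\rho_{t,j}\le\alpha_t$ and $\sum_j\rho_{t,j}\ge kq\,\alpha_t$. Suppose $\alpha_t\ge1/2$. At least $kq$ coordinates are at least $\alpha_t/(2m)\ge1/(4m)$, since otherwise their sum would be at most $(kq-1/2)\alpha_t$. Lemma 4 proves the first assertion.

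We next show that $E$ is $O(1)$-regular on the region where $\|z_B\|\le30r_B$ for all $B$. By orthogonality and Cauchy–Schwarz, $z\mapsto(\omega_{t,D})_D$ is $O(1)$-regular into $\ell_1$. By the choice of $\|\cdot\|_W$, the map $w\mapsto(a^{t,D}(w_{t,D}))_D$ is $O(1)$-regular into $\ell_\infty$. Thus $\alpha_t$ is $O(1)$-regular. In the same way, $\rho_t$ and $\pi(\rho_t)$ are $m^{O(1)}$-regular, with an exponent independent of $c_0$.

Write $\xi_{t,0,I}=\theta+\delta_0v_I$. The first assertion gives
$$\Lambda_t=\sigma(2\alpha_t-1)\Big\langle\theta+\delta_0\sum_I\pi_I(\rho_t)v_I,\ z_{t,0}\Big\rangle .$$
For sufficiently large $c_0$, this is $O(1)$-regular.

Let $\Sigma$ be the sum inside $g_t$. Its terms depend on distinct blocks, so $\nabla\Sigma$ is $O(1)$-Lipschitz and $\|\nabla\Sigma\|=O(\sqrt\Sigma)$. The derivatives of $\sigma$ vanish for $\Sigma\ge1$, so $g_t$ is $O(1)$-regular.

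A summand of $E$ and its gradient vanish wherever its nonnegative gate vanishes. Comparing two points therefore involves at most two summands, and $E$ is $O(1)$-regular.

Each term of $U$ has a $1$-Lipschitz gradient of norm at most one, and each block occurs in at most three terms. Hence $\nabla U$ is $O(1)$-Lipschitz, with block norms at most $3$. Composition with the blockwise map $\Pi$ preserves these bounds. There are $O(TH)$ blocks, which gives $L_F$ and $B_F$. Also $|U\circ\Pi|=O(SK+TH)=O(TH)$, and the first sum in (6) is nonnegative and vanishes at $0$. This gives $\Delta$.

Finally, $\|\zeta_{t,D,j}\|\le3\sqrt q$. Its scalar multiplier in $w^j_{t,D}$ is at most $6$, with first derivative $O(1/K)$ and second derivative $O(1/K^2)$. Since the norm takes a maximum over blocks and $\sqrt q\le K$, the bounds on $G_j$ follow. In particular, $x\mapsto E(\Pi x,w(x))$ has gradient $O(1)$, and we choose $\gamma$ accordingly. ∎

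### 6.4 The bound for unrevealed constraints

**Proof of Lemma 6.** Suppose that $r\ge1$ members of a fan of width $\delta$ are revealed, with average $\bar\xi$. Taking inner products with these members shows that every unrevealed $\xi$ satisfies
$$P\xi=\kappa\bar\xi,\qquad \kappa=\frac r{r+\delta^2},\qquad \|\bar\xi\|^2=\frac1\kappa. \tag{8}$$
For an orthogonal family, or if nothing is revealed, $P\xi=0$ and we put $\kappa=0$. For the label families, $1-\kappa\ge4\nu$. For the families $\zeta$, we have $1-\kappa\ge4/(m+4)\ge2/m$.

*Polyhedra in one block.*Let $y$ be the projection of the queried block onto the set given by the revealed constraints. Their right-hand sides are at most $\lambda\in\{1,2\}$. The displacement lies in the revealed span, so typicality and (8) give
$$\langle\xi,y\rangle\le\kappa\lambda+\nu\le\lambda$$
for every unrevealed $\xi$. Thus $y$ is feasible for the full polyhedron and is also its projection point.

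This covers $d_{t,\ell}$, $\mathcal P_1$, $\mathcal P_2$, and $\mathcal P^j$ for revealed $j$. For unrevealed $j$, the projection onto $\mathcal P_1$ satisfies $\langle\zeta_j,y\rangle\le1-1/m$. It therefore lies in $\mathcal P^j$, and $a_j=0$. When $\|w_{t,D}\|>5$, all the corresponding test functions vanish anyway.

*Polyhedra in two blocks.*

Consider $e_{t,\ell}$, and mark quantities at level $\ell+1$ by primes. If no label of stage $t$ is revealed, the queried point is feasible by typicality. Otherwise we claim that
$$0\le(\kappa-\kappa')\|\bar\xi'\|\le1-\kappa. \tag{9}$$
If $\ell+1<H$, then $\delta'^2=2\delta^2$. Thus $\kappa-\kappa'=(1-\kappa)\kappa'$, and (9) follows from (8). If $\ell+1=H$, then $\kappa'=0$ and $\|\bar\xi'\|=\delta/\sqrt r$. The middle expression in (9) is $(1-\kappa)\sqrt r/\delta$, and $r\le m^5\le\delta^2$.

Let $(y,y')$ be the projection defined by the revealed constraints. That polyhedron contains the origin, so $\|y'\|\le30\sqrt2$ and $\beta\|y'\|\le1/2$. For an unrevealed label,
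$$\begin{aligned}\langle\xi,y\rangle+\beta\langle\xi',y'\rangle
&\le\kappa\big(\langle\bar\xi,y\rangle+\beta\langle\bar\xi',y'\rangle\big)-\beta(\kappa-\kappa')\langle\bar\xi',y'\rangle+2\nu\\
&\le\kappa+\tfrac12(1-\kappa)+2\nu\le1.\end{aligned}$$
Again the two projections coincide.

*The remaining terms.*

The projections determine the values and gradients of all distance terms. By typicality, the weights $\omega_{t,D}$ of unrevealed labels vanish. So do the $\Gamma$ terms and inner blocks of unopened epochs, together with their derivatives.

The functions $a_j$, $g_t$ and $\pi_I$ are nonnegative and differentiable, so their gradients vanish wherever they do. The simulation therefore omits nothing from the true value or derivative. ∎

### 6.5 The lower bound on the gradient

**Proof of Lemma 7.** Suppose $\|\nabla f(x)\|\le\gamma/10$. If $\|x_B\|\ge10r_B+1$, the first sum in (6) contributes a vector of norm $5$ to block $B$ of the gradient. The other terms contribute at most $3+1/4$. Hence every block has norm below $10r_B+1$, and $\Pi$ is the identity near $x$.

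By Fact A2, block $(t,\ell)$ of the gradient has the form
$$\mu\,x_{t,\ell}-\Xi p-\gamma\nabla_{t,\ell}E .$$
Here $\Xi$ is the family of that block, $p\ge0$ collects the terms of $U$, and $\mu\ge0$ is positive only if $\|x_{t,\ell}\|>10$. Members of a family have nonnegative inner products, so $\|\Xi p\|$ is at least the norm of each contribution.

We also have $|p|\le\|\Xi p\|$. For $\ell<H$ this follows from (4), for every $p\ge0$. For $\ell=H$ it holds because Lemma 6 lets us take $p$ supported on at most $m^5\le\delta_{H-1}^2$ labels.

We use the following observation repeatedly.

> If $\Xi p\ne0$, $|p|\le\|\Xi p\|$ and $\|\mu x_{t,\ell}-\Xi p\|\le\frac12\|\Xi p\|$, then $d_{t,\ell}\ge7$.

Indeed, $\mu$ must be positive, and the angle between $x_{t,\ell}$ and $\Xi p$ is at most $30^\circ$. Inequality (10) gives $d_{t,\ell}\ge5\sqrt3-1>7$.

*Step 1: one gate equals one.*

If $d_{t,H}\ge1$, the term $h(d_{t,H})$ makes $\|\Xi p\|\ge1$. Since $1/4+\gamma/10\le1/2$, the observation gives $d_{t,H}\ge7$. By Lemma 6, $d_{T,H}=0$.

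Let $t$ be the least stage such that $d_{t',H}<1$ for all $t'\ge t$. Then $t=1$ or $d_{t-1,H}\ge7$. Near $x$, the gate $g_t$ equals one and all other gates vanish.

*Step 2: the inner function passes the tests of stage $t$.*

Apart from the first sum in (6), $f$ depends on $x_s$ only through $y=\langle u_s,x_s\rangle$. Its gradient in that block is $\mu x_s-\vartheta u_s$ for a scalar $\vartheta$, where $\mu\ge0$ is positive only if $\|x_s\|>10K$.

If $|y|\ge2$, then $\Gamma'(y)=1$ and $\vartheta\ge3/4$. If $|y|<2$, then $w(x)$ is locally independent of $x_s$, and $\vartheta\ge\gamma/(1+y^2)\ge\gamma/5$. In either case the gradient has norm at most $\vartheta/2$. The same angle argument gives $y\ge5\sqrt3K>2K$. By (5), $\alpha_t=\sum_D\omega_{t,D}\ge1$.

*Step 3: level zero.*

Block $(t,0)$ of the gradient is now $\mu x_{t,0}-\Xi(p+\gamma\pi)$, and $|\pi|=1$ by Lemma 5. The second vector has norm at least $\gamma$. The observation gives $d_{t,0}\ge7$.

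*Step 4: the remaining levels.*

Suppose $d_{t,\ell}\ge7$ for some $\ell<H$, and let $\Xi'$ be the family at level $\ell+1$. For nonnegative $p$ supported on revealed labels, (4) and $\delta_{H-1}^2\ge m^5$ give
$$\|\Xi p\|/\sqrt2\le\|\Xi'p\|\le\sqrt2\,\|\Xi p\|.$$
Apply (10) to $e_{t,\ell}$, using the multipliers of the projection that defines $d_{t,\ell}$. Since $\|x_{t,\ell+1}\|\le11$,
$$e_{t,\ell}\ge\frac{d_{t,\ell}-11\sqrt2\,\beta}{\sqrt{1+2\beta^2}}>1 .$$
Therefore $\nabla h(e_{t,\ell})$ is a unit vector $(\Xi p,\beta\Xi'p)$, with $p$ supported on revealed labels. Its second block has norm at least $\beta/2=1/200$.

Near $x$, the function $E$ does not depend on $x_{t,\ell+1}$. Since $\gamma/10\le1/400$, the observation gives $d_{t,\ell+1}\ge7$.

By induction $d_{t,H}\ge7$, contradicting the choice of $t$. ∎

## 7 Proof of convergence and complexity analyses

### 7.1 Methods I and II

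**Proof of Theorems 2 and 3.** We always have $\|x_k-\tilde x\|\le K\eta$. The centered summands in (2) have $W$-norm at most $2B_GK\eta=2B_G\eta\sqrt A$. Those in (3) have $W$-norm at most $L_GK^2\eta^2=\tau K^2B_G\eta\le B_G\eta\sqrt A$. Thus Lemma 2 applies to both methods.

Smoothness gives the following inequality, which also holds when $v_k=0$:
$$f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|v_k-\nabla f(x_k)\|+L\eta^2/2 .$$
Summing over $k$ yields
$$\frac1T\sum_{k<T}\mathbb E\|\nabla f(x_k)\|\le\frac\Delta{\eta T}+26.5L\eta\le27.5L\eta<\frac{\sqrt\varepsilon}3 .$$
Markov's inequality proves the success guarantee.

The number of queries is
$$O\big(m\lceil T/K\rceil+(m+n)\lceil T/b\rceil+T(A+b)\big).$$
For method I, $m/K+A=O(m^{2/3})$. For method II, $m/K+A=O(1+m^{4/5}\tau^{2/5})$. Substitute $T=O(1+L\Delta/\varepsilon)$. ∎

### 7.2 The lower bound

**Proof of Lemma 8.** Fix the algorithm's random seed and run the simulation. By Lemma 4, at most $(m+1)m^3\le m^5$ labels are revealed.

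Every revealed label of epoch $s$ is a subset of $R_s$. Indeed, a newly revealed label consists of indices with $\rho_{t,j}>0$. Under rule 3, such an index belongs either to $R_s$ or to an earlier revealed label of the same epoch. The claim follows by induction.

A gate $g_t$ with $t>1$ can be nonzero only after a label of stage $t-1$ has been revealed. Its epoch is then open, so the arctangent term uses only a revealed vector.

A label of stage $sK$ has $Kq$ elements. Revealing it takes at least $Kq$ inner queries after epoch $s$ opens. The epochs open in sequence, so fewer than $SKq$ inner queries cannot reveal a label of stage $T$.

Each simulated query, and the output, is a function of the vectors revealed so far. By Fact A3, every inner product in the definition of typicality has conditional second moment at most
$$\frac{\|\xi\|^2(30K)^2}{d-2^m}.$$
The number of these inner products, the lengths $\|\xi\|$ and the tolerance $\nu$ do not depend on $d$. For large $d$, Chebyshev's inequality and a union bound make all queries and the output typical with probability at least $9/10$.

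On that event, Lemma 6 shows inductively that the simulated and true runs coincide. Lemma 7 then applies. Averaging over the seed completes the proof. ∎

**Proof of Theorem 4.** We first prove the bound $\Omega(m)$. Take $N=M=1$ and $F(w)=\sqrt{1+w^2}$. Let $G_j(x)=x$, except at one uniformly random index, where $G_j(x)=x\pm m$ with a random sign. Then $f(x)=F(x\pm1)$. For $\varepsilon<1/2$, no point meets the target for both signs. An algorithm with at most $m/4$ queries therefore succeeds with probability at most $5/8$.

For the other term, take $C$ and $\gamma$ from Lemma 5 and put
$$\lambda=\frac{10C^3\sqrt\varepsilon}{\gamma},\qquad q=\Big\lfloor\frac1{16}\min\{m^{2/3},m^{4/5}\varepsilon^{1/5}\}\Big\rfloor,\qquad S=\Big\lfloor\frac1{\lambda^2KH}\Big\rfloor .$$
Since $m\ge\varepsilon^{-2/3}$, the minimum is at least $\sqrt m$. Thus $1\le q\le m/16$ for small $\varepsilon$. From $K\ge m/(4q)$ we obtain
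$$q\le K^2,\qquad \sqrt q\le\sqrt\varepsilon\,K^2\le\lambda K^2 .$$

It suffices to prove a bound of order $q/(\lambda^2H)$. If $S=0$, this quantity is less than $Kq\le m$, which is already covered. Otherwise rescale the hard instance:
$$G_j^\lambda(x)=\frac\lambda CG_j(x/\lambda),\qquad F^\lambda(y)=\frac{\lambda^2}{C^3}F(Cy/\lambda).$$
By Lemma 5, its constants satisfy
$$B_G,L_F\le1,\qquad L_G\le\frac{\sqrt q}{\lambda K^2}\le1,\qquad B_F\le\lambda\sqrt{TH}\le1,\qquad \Delta\le\lambda^2TH\le1 .$$
The gradient threshold $\gamma/10$ becomes $\sqrt\varepsilon$.

We have $SKq\le q/\varepsilon\le m^3$. Lemma 8 therefore applies to every algorithm with fewer than $SKq$ queries in total. For some fixed choice of the rotations, that algorithm fails with probability at least $9/10$. Finally, $SKq\ge q/(2\lambda^2H)$. ∎

### 7.3 The main results

**Proof of Theorem 1.** Use the better of Theorems 2 and 3, and compare with Theorem 4. The term $(m/\varepsilon)^{4/5}$ equals $m^{1/2}/\varepsilon$ at $m=\varepsilon^{-2/3}$ and equals $m^{2/3}/\varepsilon$ at $m=\varepsilon^{-3/2}$. The latter term equals $m$ at $m=\varepsilon^{-3}$. ∎

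**Proof of Corollary 1.** For the upper bound, let $\hat G_k$ be a plain average of $A=\lceil\eta^{-2}\rceil$ sampled values at $x_k$. Let $v_k$ be the average of $\phi^k_{ij}$ over $A$ independent pairs. Lemma 1 and $\|\phi^k_{ij}\|\le1$ give $\mathbb E\|v_k-\nabla f(x_k)\|\le3\eta$. The descent argument of Section 7.1 applies, at a cost of $O(TA)=O(\varepsilon^{-2})$ queries.

For the lower bound, use the rescaled instance with $m=\lfloor\lambda^{-3}\rfloor$. Then $\|G_j^\lambda-G^\lambda\|_W\le\lambda\sqrt q\le1$. Moreover $q=\Theta(1/\varepsilon)$, $K=\Theta(\varepsilon^{-1/2})$, and $S\ge1$ for small $\varepsilon$. The bound $q/(2\lambda^2H)$ is $\Omega(\varepsilon^{-2}/\log(1/\varepsilon))$. ∎

## 8 Conclusions

Variance reduction for non-convex composition does not require an accurate estimate of the inner function. It gives dimension-free savings in every norm. What fails in general norms is the reuse of inner samples along a path that they helped determine, and Theorem 1 gives the cost of this failure.

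The bounds differ by a factor $O(\log m)$. For $m<\varepsilon^{-2/3}$ we attain the finite-sum rate but prove no new lower bound. Our hard instance uses a particular norm in dimension exponential in $m$. We do not know whether polynomial dimension suffices for some other norm.

## Appendix A. Standard facts

**Fact A1** (Efron–Stein [18, Theorem 3.1], applied to each coordinate). Let $Z$ be a square-integrable Euclidean vector that is a function of independent variables. Let $Z_a$ be obtained by resampling the $a$-th variable. Then
$$\mathbb E\|Z-\mathbb EZ\|^2\le\frac12\sum_a\mathbb E\|Z-Z_a\|^2 .$$

**Fact A2** (projections). Let $y$ be the projection of $z$ onto a nonempty closed convex set $\mathcal C$. The functions $\frac12\operatorname{dist}(z,\mathcal C)^2$ and $h(\operatorname{dist}(z,\mathcal C))$ have the $1$-Lipschitz gradients $z-y$ and $(z-y)/\max\{1,\|z-y\|\}$, respectively. Every $y'\in\mathcal C$ satisfies $\|z-y'\|^2\ge\|z-y\|^2+\|y-y'\|^2$.

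If $\mathcal C$ is a polyhedron with outer normals $\xi_a$, then $z-y=\Xi p$ for some $p\ge0$ supported on the constraints tight at $y$. If all right-hand sides equal $\lambda$, then $\mathcal C$ lies in the half-space $\langle\Xi p,\cdot\rangle\le\lambda|p|$ for every $p\ge0$. Hence
$$\operatorname{dist}(z,\mathcal C)\ge\frac{\langle\Xi p,z\rangle-\lambda|p|}{\|\Xi p\|}\qquad(p\ge0,\ \Xi p\ne0). \tag{10}$$
Equality holds for the multipliers of the projection.

**Fact A3** (Haar invariance). Let $O$ be a Haar orthogonal $d\times d$ matrix. Suppose that the images of $r<d$ vectors are revealed, each chosen using only earlier images and independent randomness. Let $v$ be orthogonal to these vectors. Conditionally, $Ov$ is uniform on the sphere of radius $\|v\|$ orthogonal to their images. For $y$ determined by the revealed data, its conditional second moment satisfies $\mathbb E\langle Ov,y\rangle^2\le\|v\|^2\|y\|^2/(d-r)$.
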